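# A Short Complexity Proof for a Kernel-Based Interior Point Method for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Boudjellal, Roumili and Benterki obtained iteration bounds for a primal-dual method for convex quadratic programming based on the kernel function $\psi(t)=t^2-t+\frac{t^{-(p+1)}-1}{p+1}$, $p>0$. We give a short, self-contained proof of their bounds for large- and small-update methods. The algorithm and its step size are unchanged, and we assume, as they do, a constraint matrix of full row rank and a well-centered, strictly feasible starting point. One tangent-line inequality controls the update of the barrier parameter. Another shows that the step stays in a region where the usual descent estimate of the gradient method applies. The theory of eligible kernel functions is not needed.

**Key Words:** Convex quadratic programming, Interior point methods, Kernel function, Iteration bound.

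**Contents**

1. Introduction
2. Preliminaries
3. The kernel function and its properties
4. Analysis of the algorithm
5. Iteration bound
6. Conclusion

## 1. Introduction

Primal-dual interior point methods are a standard tool for convex quadratic programming (CQP), with polynomial iteration bounds going back to the late 1980s [5]. In their kernel-based variants, one function of one variable determines both the search direction and the distance to the central path. A suitable choice of this function allows large reductions of the barrier parameter at little cost in worst-case complexity.

In 2001, Peng, Roos and Terlaky [7] obtained the large-update bound $O(\sqrt n\log n\log\frac n\varepsilon)$ for linear optimization. They simplified their theory of self-regular functions [8,9] by concentrating on one parametric kernel.

In 2004, Bai, El Ghami and Roos [2] introduced eligible kernel functions, together with the scheme of analysis that has since become standard. Amini and Peyghami [1] gave a simplified analysis for a related class, and Lesaja and Roos [4] extended the scheme to complementarity problems.

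In 2022, Boudjellal, Roumili and Benterki [3] applied the scheme to CQP with the kernel

$$\psi(t)=t^2-t+\frac{t^{-(p+1)}-1}{p+1},\qquad p>0. \tag{1.1}$$

Their main result is the explicit iteration bound [3, (6.20)]. For large updates it gives $O\big(pn^{\frac{p+3}{2(p+2)}}\log\frac n\varepsilon\big)$ iterations when $p\ge1$ and $O(n^{3/4}\log\frac n\varepsilon)$ when $p\le1$.

In this paper we prove that result for every $p>0$ and for the same algorithm, under the rank and starting-point assumptions (H1) and (H2) below. The proof uses only calculus and linear algebra. It removes the two main parts of the standard scheme.

* **The update of the barrier parameter.** The scheme inverts $\psi$, solves an $n$-dimensional extremal problem under a further eligibility condition, and estimates the inverse function [3, Theorem 4.1, Lemmas 6.1 and 6.3]. Here the tangent to $\psi(\beta t)-\beta^2\psi(t)$ at $t=1$ gives both the large-update and the small-update estimate.
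* **The inner iteration.** The scheme bounds the second derivative of an auxiliary line-search function and derives an implicit condition on the step. It then finds the worst case of that condition by inverting $\psi'$, bounds the resulting step from below, and deduces a decrease [3, Lemmas 4.2–4.6 and 6.8]. Here we write the step size as $1/\psi''(r)$. The tangent to $\psi'$ at $r$ shows that no scaled coordinate falls below $r$, and one application of Taylor's formula gives the decrease.

The second argument is the main simplification, and we have not seen it in the literature on kernel functions. Its ingredients have earlier sources. Steps of the form $1/\psi''(r)$ and the use of a decreasing $\psi''$ come from [2], exponential convexity comes from [8,9], and the Taylor estimate is the descent lemma of the gradient method [6]. Our inequality (4.3) has a counterpart for self-regular functions in [8,9], obtained there by comparison with model kernels. Counting iterations through a concave power of the barrier function is the idea behind the recurrence lemma of [9]. The elementary facts (2.2) and Lemma 3.1 also occur in [3], and we include their proofs.

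Section 2 describes the problem and the algorithm, and Section 3 gives the properties of $\psi$. The two estimates are proved in Section 4 and the iteration bound in Section 5. Section 6 concludes.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $e$ is the all-ones vector. Products, quotients, square roots and inequalities of vectors are taken componentwise.

## 2. Preliminaries

Let $Q\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, and let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$. The primal and dual problems are

$$\min\{\langle c,x\rangle+\tfrac12\langle x,Qx\rangle:\ Ax=b,\ x\ge0\}, \tag{P}$$

$$\max\{\langle b,y\rangle-\tfrac12\langle x,Qx\rangle:\ A^ty+z-Qx=c,\ z\ge0\}. \tag{D}$$

A triple $(x,y,z)$ is *strictly feasible* if it satisfies both equality constraints and $x,z>0$. Its duality gap is then $\langle x,z\rangle$.

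### 2.1. Proximity to the central path

The central path consists of the strictly feasible triples with $xz=\mu e$ for some $\mu>0$. For a strictly feasible triple and $\mu>0$, put

$$v=\sqrt{\frac{xz}{\mu}},\qquad \Phi(v)=\sum_{i=1}^n\psi(v_i),\qquad \delta=\frac12\|\nabla\Phi(v)\|,$$

with $\psi$ given by (1.1). We fix a threshold $\tau\ge1$ and assume the following.

**(H1)** $A$ has rank $m$.

**(H2)** A strictly feasible triple is given which satisfies $\Phi(v)\le\tau$ for $\mu=1$.

The normalized start $x=z=e$ used in [3] has $\Phi(v)=0$, so it is covered by (H2).

### 2.2. The search direction

Write $d_x=v\Delta x/x$ and $d_z=v\Delta z/z$. The direction $(\Delta x,\Delta y,\Delta z)$ is defined by

$$A\Delta x=0,\qquad A^t\Delta y+\Delta z-Q\Delta x=0,\qquad d_x+d_z=-\nabla\Phi(v). \tag{2.1}$$

The first two equations give $\mu\langle d_x,d_z\rangle=\langle\Delta x,\Delta z\rangle=\langle\Delta x,Q\Delta x\rangle\ge0$. Therefore

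$$\|d_x\|^2+\|d_z\|^2\le\|d_x+d_z\|^2=4\delta^2. \tag{2.2}$$

For the homogeneous system the same inequality forces $\Delta x=\Delta z=0$, and then $\Delta y=0$ by (H1). Thus the square system (2.1) has exactly one solution.

### 2.3. The algorithm

We use the step size of [3, (6.18)], namely

$$\alpha=\frac1{2+(p+2)(4\delta+2)^{\frac{p+3}{p+2}}}. \tag{2.3}$$

> **Input:** $p>0$, $\tau\ge1$, $0<\theta<1$, $\varepsilon>0$, and a triple $(x,y,z)$ as in (H2).
>
> Set $\mu=1$. While $n\mu\ge\varepsilon$, perform an *outer iteration*:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Phi(v)>\tau$, perform an *inner iteration*: solve (2.1), compute $\alpha$ from (2.3), and add $\alpha(\Delta x,\Delta y,\Delta z)$ to $(x,y,z)$.

Here $v$ and $\delta$ always refer to the current $x$, $z$ and $\mu$.

## 3. The kernel function and its properties

We have $\psi(1)=\psi'(1)=0$ and

$$\psi'(t)=2t-1-t^{-(p+2)},\qquad \psi''(t)=2+(p+2)t^{-(p+3)}.$$

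Thus $\psi''$ is decreasing and larger than $2$. In particular, $\psi'$ is increasing and concave.

**Lemma 3.1.** *For all $s,t>0$,*

$$(t-1)^2\le\psi(t)\le\tfrac14\psi'(t)^2, \tag{3.1}$$

$$\psi(\sqrt{st})\le\tfrac12\big(\psi(s)+\psi(t)\big). \tag{3.2}$$

**Proof:** Since $\psi''>2$, Taylor's formula at $1$ gives $\psi(t)\ge(t-1)^2$. Taylor's formula at $t$ gives

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+(1-t)^2\ge\psi(t)-\tfrac14\psi'(t)^2.$$

The second derivative of $\psi$ with respect to $\log t$ is $4t^2-t+(p+1)t^{-(p+1)}$. It is positive because $t\le\max\{t^2,t^{-(p+1)}\}$. Hence $\psi$ is convex in $\log t$, which gives (3.2). □

Summing (3.1) over the coordinates of $v$, we obtain

$$\|v-e\|^2\le\Phi(v)\le\delta^2. \tag{3.3}$$

## 4. Analysis of the algorithm

### 4.1. Growth of $\Phi$ at an update of $\mu$

An update of $\mu$ multiplies $v$ by $\beta=1/\sqrt{1-\theta}>1$.

**Lemma 4.1.** *If $\Phi(v)\le\tau$, then*

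$$\Phi(\beta v)\le\frac{\tau+2\sqrt{n\tau}+\theta n}{1-\theta}, \tag{4.1}$$

$$\Phi(\beta v)\le\frac{p+4}{2(1-\theta)}\big(\sqrt\tau+\theta\sqrt n\big)^2. \tag{4.2}$$

**Proof:** The function $t\mapsto\psi(\beta t)-\beta^2\psi(t)$ has second derivative $\beta^2(\psi''(\beta t)-\psi''(t))<0$. It therefore lies below its tangent at $t=1$:

$$\psi(\beta t)\le\beta^2\psi(t)+\beta\psi'(\beta)(t-1)+\psi(\beta),\qquad t>0. \tag{4.3}$$

We have $\psi'(\beta)>0$, and $\sum_i(v_i-1)\le\sqrt n\,\|v-e\|\le\sqrt{n\tau}$ by (3.3). Summing (4.3) gives

$$\Phi(\beta v)\le\beta^2\tau+\beta\psi'(\beta)\sqrt{n\tau}+n\psi(\beta). \tag{4.4}$$

From $\psi'(t)\le2t$ we get $\psi'(\beta)\le2\beta$ and $\psi(\beta)\le\beta^2-1=\theta\beta^2$. Substitution in (4.4) proves (4.1).

Next, $\psi''\le p+4$ on $[1,\infty)$ and $\beta-1\le\beta-\beta^{-1}=\theta\beta$. Hence $\psi'(\beta)\le(p+4)\theta\beta$ and $\psi(\beta)\le\frac{p+4}2\theta^2\beta^2$. Since $1\le\frac{p+4}2$, substitution in (4.4) proves (4.2). □

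### 4.2. Decrease of $\Phi$ in an inner iteration

**Lemma 4.2.** *An inner iteration preserves strict feasibility, and the new vector $v_+$ satisfies*

$$\Phi(v_+)\le\Phi(v)-\alpha\delta^2.$$

**Proof:** Put $r=(4\delta+2)^{-1/(p+2)}<1$. Then

$$\psi''(r)=\frac1\alpha,\qquad \psi'(r)=2r-3-4\delta\le-4\delta.$$

For each $i$ we have $\psi'(v_i)\ge-\|\nabla\Phi(v)\|=-2\delta$. The concave function $\psi'$ lies below its tangent at $r$, so

$$2\delta\le\psi'(v_i)-\psi'(r)\le\frac{v_i-r}{\alpha},\qquad\text{and hence}\qquad v_i-2\alpha\delta\ge r.$$

By (2.2), $\|d_x\|\le2\delta$ and $\|d_z\|\le2\delta$. Thus all coordinates of $v$, $v+\alpha d_x$ and $v+\alpha d_z$ lie in $[r,\infty)$. In particular,

$$x+\alpha\Delta x=\frac xv(v+\alpha d_x)>0,\qquad z+\alpha\Delta z=\frac zv(v+\alpha d_z)>0.$$

The equality constraints are preserved by (2.1). So the new triple is strictly feasible, and $v_+=\sqrt{(v+\alpha d_x)(v+\alpha d_z)}$.

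On $[r,\infty)$ we have $\psi''\le1/\alpha$. For $d\in\{d_x,d_z\}$, Taylor's formula therefore gives

$$\Phi(v+\alpha d)\le\Phi(v)+\alpha\langle\nabla\Phi(v),d\rangle+\frac\alpha2\|d\|^2.$$

By (3.2), $\Phi(v_+)$ is at most the average of the two left-hand sides. Using (2.1) and (2.2), we conclude that

$$\begin{aligned}\Phi(v_+)&\le\Phi(v)+\frac\alpha2\langle\nabla\Phi(v),d_x+d_z\rangle+\frac\alpha4\big(\|d_x\|^2+\|d_z\|^2\big)\\&\le\Phi(v)-2\alpha\delta^2+\alpha\delta^2.\qquad\square\end{aligned}$$

## 5. Iteration bound

Put

$$\gamma=\frac{p+3}{2(p+2)},\qquad\text{so that}\qquad\frac12<\gamma<\frac34.$$

Let $\Phi_0$ be any upper bound for the values of $\Phi(v)$ immediately after the updates of $\mu$. Every outer iteration begins with $\Phi(v)\le\tau$, so $\Phi_0$ may be taken to be the right-hand side of either (4.1) or (4.2).

**Theorem 5.1.** *Assume (H1) and (H2), and let $p>0$, $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon\le n$. The algorithm stops after at most*

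$$32(p+2)\,\Phi_0^{\gamma}\left(1+\frac1\theta\log\frac n\varepsilon\right) \tag{5.1}$$

*inner iterations in total. Its output is strictly feasible and has duality gap less than $\big(1+\sqrt{\tau/n}\big)^2\varepsilon$.*

**Proof:** All iterates are strictly feasible by Lemma 4.2. At the start of an inner iteration, (3.3) gives $\delta^2\ge\Phi(v)>\tau\ge1$. Since $6^{2\gamma}<6^{3/2}<15$, it follows that

$$\frac1\alpha\le2+(p+2)(6\delta)^{2\gamma}\le16(p+2)\delta^{2\gamma}.$$

Using the concavity of $s\mapsto s^\gamma$, Lemma 4.2 and $\Phi(v)^{\gamma-1}\ge\delta^{2\gamma-2}$, we obtain

$$\Phi(v)^\gamma-\Phi(v_+)^\gamma\ \ge\ \gamma\,\Phi(v)^{\gamma-1}\alpha\delta^2\ \ge\ \gamma\alpha\delta^{2\gamma}\ \ge\ \frac1{32(p+2)}.$$

As $\Phi\ge0$, each outer iteration contains at most $32(p+2)\Phi_0^\gamma$ inner iterations.

The $k$-th outer iteration takes place only if $n(1-\theta)^{k-1}\ge\varepsilon$, which implies $(k-1)\theta\le\log\frac n\varepsilon$. This proves (5.1).

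At termination $n\mu<\varepsilon$ and $\Phi(v)\le\tau$. By (3.3), $\langle x,z\rangle=\mu\|v\|^2<\frac\varepsilon n(\sqrt n+\sqrt\tau)^2$. □

**Remark 5.2.** If $\log\frac n\varepsilon\ge\theta$, then (5.1) is at most

$$64(p+2)\,\Phi_0^\gamma\,\frac{\log\frac n\varepsilon}\theta\ \le\ \frac{72(p+2)(p+4)}{p+3}\,\Phi_0^\gamma\,\frac{\log\frac n\varepsilon}\theta.$$

The right-hand side is the bound [3, (6.20)]. The term $1$ in (5.1) accounts for rounding the number of outer iterations, which is left implicit in [3]. It cannot be omitted in general, since for $\varepsilon=n$ the algorithm still performs one outer iteration.

**Corollary 5.3.** *Under the assumptions of Theorem 5.1, let $\log\frac n\varepsilon\ge1$ and let $\theta$ be bounded away from $1$. The number of inner iterations satisfies the following bounds, with constants independent of $n$, $p$ and $\varepsilon$.*

| Method | $p\ge1$ | $0<p\le1$ |
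|---|---|---|
| Large-update: $\tau=O(n)$, $\theta=\Theta(1)$ | $O\big(p\,n^{\frac{p+3}{2(p+2)}}\log\frac n\varepsilon\big)$ | $O\big(n^{3/4}\log\frac n\varepsilon\big)$ |
| Small-update: $\tau=O(1)$, $\theta=\Theta(1/\sqrt n)$ | $O\big(p^{3/2}\sqrt n\log\frac n\varepsilon\big)$ | $O\big(\sqrt n\log\frac n\varepsilon\big)$ |

*If $\log n>4$, the choice $p=\frac12\log n-2$ gives $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations for large updates.*

**Proof:** For large updates, (4.1) gives $\Phi_0=O(n)$, so (5.1) is $O((p+2)n^\gamma\log\frac n\varepsilon)$. Since $\gamma<\frac34$, this proves the first row. For $p+2=\frac12\log n$ we have $n^\gamma=\exp(1)\sqrt n$, which proves the last assertion.

For small updates, (4.2) gives $\Phi_0=O(p+2)$. Since $(p+2)^{\frac1{2(p+2)}}<2$, we get $\Phi_0^\gamma=O(\sqrt{p+2})$. Thus (5.1) is $O((p+2)^{3/2}\sqrt n\log\frac n\varepsilon)$. □

The small-update bound for $p\ge1$ is stated in [3] with the factor $p^2$. The smaller factor $p^{3/2}$ can also be read off from [3, (6.20)].

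## 6. Conclusion

The iteration bounds of [3] follow from (2.2) and three properties of the kernel: $\psi''$ exceeds $2$, $\psi''$ decreases, and $\psi$ is convex in $\log t$. Apart from these, the proof only evaluates and estimates the explicit formulas for $\psi'$ and $\psi''$.

The argument of Lemma 4.2 is not specific to (1.1). It applies to any kernel that satisfies (3.2) and has a positive, decreasing second derivative, with the step $\alpha=1/\psi''(r)$ for any $r>0$ such that $\psi'(r)\le-4\delta$. The case $\psi'(r)=-4\delta$ is the default step of [2], so the same few lines establish the decrease at that step for every eligible kernel function.
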